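\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf A sharp $Z$-eigenvalue localization set for symmetric tensors with random signs and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Let the entries of a symmetric tensor of order $m\ge3$ and dimension $n$ have arbitrary prescribed moduli and independent random signs. Let $F$ be the largest Euclidean norm of a fiber. We prove that, with high probability, all $Z$-eigenvalues lie in the disc of radius $(\kappa_m+\varepsilon)F$, provided that $F$ exceeds the largest modulus by a factor $(\log n)^{C(m,\varepsilon)}$. The same holds for Gaussian entries with prescribed variances. The constant $\kappa_m$ is $\sqrt{m!}$ times the ground state energy of the pure spherical $m$-spin model, and it is best possible for every $m$. As an application, the $Z$-spectral radius is shown to be $(\kappa_m+o(1))F$ when the moduli are $O(F/\sqrt n)$ and almost all fibers have norm close to $F$.

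\section{Introduction}
Let $N=\{1,\dots,n\}$, and let $\R^{[m,n]}$ be the set of real tensors $\A=(a_{i_1\cdots i_m})$ with $m$ indices in $N$. Such a tensor is symmetric if its entries do not change when the indices are permuted. For $x\in\R^n$, with Euclidean norm $|x|$, put
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^T\A x^{m-1}.
\]
A real number $\lambda$ is a $Z$-eigenvalue of $\A$ if $\A x^{m-1}=\lambda x$ for a real unit vector $x$ \cite{qi,lim}. We write $\sigma(\A)$ for the set of $Z$-eigenvalues and $\varrho(\A)$ for their largest modulus. For symmetric $\A$ one has $\varrho(\A)=\max_{|x|=1}|\A x^m|$.

The basic localization theorem is due to Wang \emph{et al}.

\begin{thm}\emph{\cite[Theorem 3.1]{wg}}\label{t:wg}
Let $\A\in\R^{[m,n]}$ and $R_i=\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|$. Then
$\sigma(\A)\subseteq\mathcal K(\A)=\{z\in\mathbb C:|z|\le\max_iR_i\}$.
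\end{thm}

Zhao sharpened it by splitting the row sums. Let $r_{ij}$ be the part of $R_i$ that comes from tuples $(i_2,\dots,i_m)$ containing $j$, and let $\bar r_{ij}=R_i-r_{ij}$. For symmetric nonnegative tensors the resulting bound reads as follows.

\begin{thm}\emph{\cite[Theorem 6]{zhao}}\label{t:zhao}
Let $\A$ be symmetric and nonnegative, and let $\Omega_{ij}$ be the larger root of $(t-\bar r_{ij})(t-r_{jj})=r_{ij}\bar r_{jj}$. Then
$\varrho(\A)\le\max_i\min_{j\ne i}\min\{R_i,\Omega_{ij}\}$.
\end{thm}

These bounds use only the moduli of the entries. A set of this kind has to accommodate the worst choice of signs, so no refinement can have radius below $\varrho(|\A|)$, where $|\A|$ is the tensor of moduli. We ask how tightly the moduli localize the spectrum for \emph{almost all} choices of signs.

For symmetric $\A$, let $\A_\xi$ be the symmetric tensor with entries $\xi_{i_1\cdots i_m}a_{i_1\cdots i_m}$. Throughout the paper the variables $\xi$ are independent up to symmetry, and are \emph{either all uniform signs or all standard Gaussians}. Put
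\[
F=F(\A)=\max_{i_2,\dots,i_m}\Big(\sum_{i\in N}a_{ii_2\cdots i_m}^2\Big)^{1/2},\qquad a_*=\max|a_{i_1\cdots i_m}|.
\]
For matrices, Bandeira and van Handel \cite{bvh} proved the sharp bound $\E\varrho(\A_\xi)\le(2+\varepsilon)F+C_\varepsilon a_*\sqrt{\log n}$ by the moment method. For tensors, Boedihardjo obtained the following.

\begin{thm}\emph{\cite[Theorem 1.1]{boe}}\label{t:boe}
Let a tensor of order $m$ and dimension $n$ have independent centered Gaussian entries. Suppose that the array of standard deviations has entries at most $a_*$ and fiber norms at most $F$ in every direction. Then the expected maximum of the associated multilinear form over unit vectors is at most $\sqrt2\,m^{3/2}F+Cm^3a_*(\log n)^2$.
\end{thm}

Dai and Wang \cite{dw} have since given two-sided estimates for Gaussian tensors, up to factors depending on $m$; see also \cite{ll,lp,zz}. The exact leading constant is known for models from spin glass theory. Let $\tau$ be the unique solution in $(0,\frac1{m-1})$ of
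\begin{equation}\label{e:tau}
m\tau\log(1/\tau)=(1-\tau)\big(1+(m-1)\tau\big),
\end{equation}
and define
\[
E_m=\frac{1+(m-1)\tau}{\sqrt{m\tau}},\qquad \kappa_m=\sqrt{m!}\,E_m .
\]
Then $E_m$ is the limit of $\max_{|x|=1}n^{-1/2}\sum g_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$ for independent standard Gaussians $g$ \cite{abc,subag,cs}. For instance $E_3\approx1.657$ and $\kappa_3\approx4.059$. This limit is universal for identically distributed entries \cite{ss}. It also governs certain models in which the variances are constant on a bounded number of blocks \cite{mck,dm,bs}.

The aim of this paper is to prove that $\kappa_m$ is the optimal constant for \emph{every} pattern of moduli, including sparse ones, up to a polylogarithmic multiple of $a_*$. To our knowledge, this was not known for any $m\ge3$. As an application, we determine the $Z$-spectral radius asymptotically for dense patterns with nearly equal fiber norms.

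\section{Main results}
We first state the localization theorem. After its proof, we compare it with Theorems \ref{t:wg} and \ref{t:zhao}.

\begin{thm}\label{t:main}
Let $m\ge3$ and $\varepsilon>0$. There is $C=C(m,\varepsilon)$ such that, for all $n\ge3$ and all symmetric $\A\in\R^{[m,n]}$,
\[
\E\varrho(\A_\xi)\le(\kappa_m+\varepsilon)F+Ca_*(\log n)^C,
\]
and with probability at least $1-1/n$,
\[
\sigma(\A_\xi)\subseteq\Theta(\A)=\big\{z\in\mathbb C:|z|\le(\kappa_m+\varepsilon)F+Ca_*(\log n)^C\big\}.
\]
\end{thm}

The proof counts approximate eigenvectors, following the Kac--Rice method of \cite{fy,abc}. A general pattern creates two difficulties.

First, there is no rotational symmetry, so the exponent of the count depends on the whole eigenvector. We bound it by combining two Schur tests, which reduces the problem to the scalar inequality of Lemma \ref{l:scalar}.

Second, an eigenvector can be spread over many scales, whereas a count controls only the scales with the most coordinates. We therefore add the scales one at a time. The quantity carried through this induction contains a correction of Thouless--Anderson--Palmer type \cite{tap}, which accounts for the scales not yet added.

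\subsection{Random forms and three lemmas}
Write $d=m-1$ and $\ell=\log n$, and let $\circ$ denote the entrywise product. A \emph{profile} is a symmetric nonnegative array $b$ with $\sum_ib_{ii_2\cdots i_m}\le1$ for all $i_2,\dots,i_m$. Let $b_*$ be its largest entry, and put $B(u)=\sum b_{i_1\cdots i_m}u_{i_1}\cdots u_{i_m}$.

A \emph{random form with profile $b$} is a sum $H(x)=\sum_\alpha c_\alpha\xi_\alpha x^\alpha$ of monomials of degree $m$ such that
\[
\E H(x)H(x')=B(x\circ x')/m .
\]
Here the $\xi_\alpha$ are independent, and a monomial may occur more than once. Note that $c_\alpha^2\le d!\,b_*$. Put $\|H\|=\max_{|x|=1}|H(x)|$. Theorem \ref{t:main} will follow from the next statement.

\begin{prop}\label{p:form}
For $m\ge3$ and $\varepsilon>0$ there are $C$ and $n_0$ such that $\E\|H\|\le E_m/\sqrt m+\varepsilon$ whenever $n\ge n_0$ and $b_*\le\ell^{-C}$.
\end{prop}

For $x\in\R^n$ put $q=x\circ x$ and
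\[
S_{ij}(x)=\sum_{i_3,\dots,i_m}b_{iji_3\cdots i_m}q_{i_3}\cdots q_{i_m},\qquad v(x)=S(x)q .
\]
Then $\sum_jS_{ij}\le|x|^{2m-4}$ and $\sum_iv_i\le|x|^{2d}$. If $|x|\le1$, then $S_{ij}\le b_*$ and $v_i\le b_*$. Differentiating the covariance gives
\begin{equation}\label{e:cov}
\E\,H\,\partial_iH=v_ix_i,\qquad \E\,\partial_iH\,\partial_jH=\delta_{ij}v_i+d\,x_ix_jS_{ij}.
\end{equation}

We use three standard facts.
\begin{itemize}
\item If $b_*\le\ell^{-4}$, then $\E\|H\|\le C_m$. This follows from Theorem \ref{t:boe} and the usual comparison of signs with Gaussians.
\item By polarization, the derivatives of $H$ on the unit ball have operator norm at most $C_m\|H\|$.
\item A convex $s$-Lipschitz function of $\xi$ deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2/s^2}$. For Gaussians, convexity is not needed \cite{led}.
\end{itemize}

\begin{lem}\label{l:scalar}
There are $\gamma>0$ and a Lipschitz function $\zeta=\zeta(\theta)$ on $(0,\infty)$ such that, with $\hat\zeta=\min\{\zeta,\gamma\}$ and $p=\zeta-\hat\zeta$,
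\begin{equation}\label{e:scalar}
\log\theta-1-2\zeta+\frac{(1+\zeta)^2+dp^2}{\theta}+d\tau(\hat\zeta^2+2\gamma p)\le0 .
\end{equation}
Moreover, $0<1+\zeta\le2\theta$ and $|\theta-1|\le C_m|\zeta|$.
\end{lem}
\begin{proof}
The function $f(s)=\log(1/s)-(1-s)(1+ds)/(ms)$ has derivative $(1-s)(1-ds)/(ms^2)$, and $f(0+)=-\infty$, $f(1)=0$. So $\tau$ is well defined by (\ref{e:tau}).

Writing $d=e^{2t}$, we find $f(d^{-3/2})=3t-2\sinh t-\tanh t$. This is negative, because $2\cosh t+\cosh^{-2}t>3$ for $t>0$. Hence $c=d\tau$ lies in $(d^{-1/2},1)$, and for every real $\gamma$,
\begin{equation}\label{e:disc}
(1+\gamma)(1-c\gamma)\le\frac{(1+c)^2}{4c}<\frac{(1+\sqrt d)^2}{4\sqrt d}\le\frac m{2\sqrt d}.
\end{equation}

Put $\alpha=(1-c\gamma)^2/(m\tau)$ and $\alpha'=d\tau(1+\gamma)^2/m$. At $\gamma=0$ we have $\alpha>\alpha'$ and $\alpha+\alpha'>1$. At the first $\gamma>0$ with $\alpha=\alpha'$, (\ref{e:disc}) gives $\alpha+\alpha'=2\sqrt{\alpha\alpha'}<1$. So we can fix $\gamma\in(0,1/c)$ with $\alpha+\alpha'=1$ and $\alpha>\alpha'$. Then $\theta_\gamma=(1+\gamma)/(1-c\gamma)$ lies in $(1,1/\tau)$. Define
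\[
\zeta=\frac{\theta-1}{1+c\theta}\quad(\theta\le\theta_\gamma),\qquad
\zeta=\gamma+\frac{(1-c\gamma)\theta-(1+\gamma)}m\quad(\theta\ge\theta_\gamma).
\]
The bounds in the last sentence of the lemma are immediate.

For $\theta\le\theta_\gamma$, the left side of (\ref{e:scalar}) equals
\[
\psi_1(\theta)=\log\theta-\frac{(1+c)(\theta-1)}{1+c\theta}
=\min_{y\in\R}\Big(\log\theta-1-2y+\frac{(1+y)^2}\theta+cy^2\Big).
\]
This function vanishes at $1$ and, by (\ref{e:tau}), at $1/\tau$. Its derivative has the sign of $(1-\theta)(1-c^2\theta)$. Thus $\psi_1\le0$ on $(0,1/\tau]$.

For $\theta\ge\theta_\gamma$, the left side of (\ref{e:scalar}) is $\psi_2=\log s-\alpha s+\alpha'/s+\mathrm{const}$, where $s=\tau\theta$. At $s=1$ the terms containing $\hat\zeta$ and $p$ add up to $c\zeta^2$, and $\zeta$ is the minimizer above. So $\psi_2=\psi_1(1/\tau)=0$ there. Also $\psi_2=\psi_1\le0$ at $\theta_\gamma$. Finally,
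\[
d\psi_2/ds=-(s-1)(\alpha s-\alpha')/s^2
\]
with $\alpha'/\alpha<1$, so the only local maximum is at $s=1$. Hence $\psi_2\le0$.
\end{proof}

The next lemma is a form of Maurey's empirical method, which is also used in \cite{boe}.

\begin{lem}\label{l:sample}
Let $T>0$ and $0<\omega\le1$. There is a set $\mathcal F\subset\R^n$ with $\log|\mathcal F|\le C_mTb_*\ell^2/\omega^2$ and the following property. If $\pi$ is a nonnegative array on $N^d$ with sum at most $T$, and $y_i=\sum_{f\in N^d}b_{if}\pi_f$, then some $\hat y\in\mathcal F$ satisfies $|\hat y_i-y_i|\le\omega(1+y_i)$ for all $i$.
\end{lem}
\begin{proof}
Let $s=\omega^2/(Cb_*\ell)$ and $\hat y_i=s\sum_fb_{if}Z_f$, where the $Z_f$ are independent Poisson variables with means $\pi_f/s$. For large $C$, Bernstein's inequality gives all the required bounds with probability greater than $1/2$. By Markov's inequality, $\sum Z_f\le2T/s$ with probability at least $1/2$. At most $(n^d+1)^{2T/s}$ vectors $\hat y$ satisfy this last condition.
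\end{proof}

Both $v(x)$ and $S(x)u$, for $u\ge0$, have the form considered in the lemma. For a signed $u$ we treat its positive and negative parts separately.

We pass from signs to Gaussians by a standard interpolation \cite{ch}.

\begin{lem}\label{l:lind}
Let $\mathcal X$ be finite. Suppose that $|c_\alpha(x)|\le u$ and $\sum_\alpha c_\alpha(x)^2\le s^2$ on $\mathcal X$, and that $0<\beta\le1/u$. For any function $y$ on $\mathcal X$, the values of $\E\max_x\big(y(x)+\sum_\alpha\xi_\alpha c_\alpha(x)\big)$ for signs and for Gaussians differ by at most $\beta^{-1}\log|\mathcal X|+C\beta^2us^2$.
\end{lem}
\begin{proof}
Replace the maximum by $\Psi=\beta^{-1}\log\sum_x\exp(\beta\,\cdot)$. Use the weights $\sqrt t\,\xi_\alpha+\sqrt{1-t}\,g_\alpha$, with signs $\xi_\alpha$ and Gaussians $g_\alpha$, and let $\langle\cdot\rangle$ be the corresponding Gibbs average.

We have $|\partial_\alpha^3\Psi|\le C\beta^2\langle|c_\alpha|^3\rangle$. Since $\beta u\le1$, changing one weight by at most $2$ changes this bound by a bounded factor. Integrate by parts in $g_\alpha$ and use Taylor's formula in $\xi_\alpha$. The second derivatives cancel, and
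$|\frac{d}{dt}\E\Psi|\le C\beta^2\E\langle\sum_\alpha|c_\alpha|^3\rangle\le C\beta^2us^2$.
\end{proof}

\subsection{Approximate eigenvectors on one scale}
In this subsection and the next, fix $0<\tau_1<\tau$ and $A\ge3$, and put
\[
\tau_2=\tfrac12(\tau_1+\tau),\qquad R=\tau_1^{1/(2m-4)},\qquad\eta=\ell^{-2},\qquad K=\ell^A .
\]
The parameter $M$ will bound the number of active coordinates. We assume that
\begin{equation}\label{e:stand}
b_*\le\ell^{-C_1},\qquad M\ge\ell^{C_1},
\end{equation}
where $C_1$ is large in terms of $m,\tau_1,A$, and that $n$ is large. The constants $C,c>0$ depend only on $m$ and $\tau_1$. We fix $C_0$ so that $\PP(\|H\|>C_0)\le1/4$ for all random forms under consideration.

In the present subsection $H$ is Gaussian, and
\[
L=K^5,\qquad\delta=1/L,\qquad\nu=\delta^6/M .
\]
By (\ref{e:stand}), $b_*$ and $1/M$ are smaller than any fixed power of $\delta$ that occurs below. We fix $I\subseteq N$ with $|I|\le M$, and restrict $S$ to $I\times I$.

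We begin with a determinant estimate. The relation between $\mu$ and $r$ in it is the vector Dyson equation of random matrix theory \cite{aek}.

\begin{lem}\label{l:det}
Let $|x|\le1$. Let $r\in(0,2]^I$ satisfy $\|r\|_\infty^2\max_i\sum_jS_{ij}\le\tau_2$, and put $\mu_i=1/r_i+d(Sr)_i$. Set $J=\operatorname{diag}(\mu)-\nabla_I^2H(x)$. Then, with probability at least $1-e^{-M/\delta}$,
\begin{equation}\label{e:det}
\tfrac12\log\det(J^2+\delta^2)\le-\sum_i\log r_i+\tfrac d2r^TSr+C\delta M .
\end{equation}
\end{lem}
\begin{proof}
Let $W=\nabla^2_IH(x)$. Let $B_{ijk}$ and $B_{ijkl}$ be the contractions of $b$ with $q$ in all remaining indices. The covariance of $W_{ij}$ and $W_{kl}$ is
\[
dS_{ij}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})
\]
plus a remainder. The remainder consists of constant multiples of four terms of the type $\delta_{ik}x_jx_lB_{ijl}$ and, if $m\ge4$, of $x_ix_jx_kx_lB_{ijkl}$. Its squared Frobenius norm is at most $Cb_*(\sum_iv_i+B(q))\le Cb_*$. Its rank is at most $M^2$, so its trace norm is at most $CM\sqrt{b_*}$.

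Let $W'$ be the Gaussian matrix whose covariance is the displayed term. The Powers--St\o rmer inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_1$ \cite{ps} gives a coupling with $\E\|W-W'\|_F^2\le CM\sqrt{b_*}$.

The left side of (\ref{e:det}) is $\sqrt M/\delta$-Lipschitz in $W$ for the Frobenius norm. So replacing $W$ by $W'$ changes its mean by at most $\delta M$. The covariance of $W$ has norm at most $C\sqrt{b_*}$, so the left side exceeds its mean by $\delta M$ with probability at most $e^{-M/\delta}$. It remains to bound the mean for $W'$.

For $0\le t\le1$ put
\[
\mathcal G=\big(\operatorname{diag}(1/r+tdSr)-\sqrt t\,W'+\mathrm i\delta\big)^{-1},\qquad g_i=\E\mathcal G_{ii}.
\]
We have $\|\mathcal G\|\le1/\delta$. The Poincar\'e inequality gives $\operatorname{Var}\mathcal G_{ii}\le Cb_*\delta^{-4}$. Integration by parts gives
\[
\E W'_{ij}\mathcal G_{ji}=\sqrt t\,dS_{ij}\,\E(\mathcal G_{ii}\mathcal G_{jj}+\mathcal G_{ij}^2).
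\]
Inserting this in the diagonal of $\mathcal G^{-1}\mathcal G=\mathrm{Id}$, we obtain
\[
g_i-r_i=r_ig_i\big(td(S(g-r))_i-\mathrm i\delta\big)+O(b_*\delta^{-4}).
\]
Thus $y=\|g-r\|_\infty$ satisfies $y\le d\tau_2y+Cy^2+C\delta$. Now $d\tau_2<1$, $y$ is continuous in $t$, and $y\le C\delta$ at $t=0$. Hence $y\le C\delta$ for all $t$. Consequently
\[
\frac{d}{dt}\E\log|\det\mathcal G^{-1}|=\operatorname{Re}\big(d\,g^TSr-\tfrac d2g^TSg\big)+O(\delta M)=\tfrac d2r^TSr+O(\delta M).
\]
Integrating over $t$ completes the proof.
\end{proof}

Now fix $w\in\R^n$ vanishing on $I$, a vector $\mu\in[\frac12,2L]^I$, a number $a\in(0,\frac12]$, and $h\in\R^I$ with $|h|\le2$ and $h_i^2\le K/M$. For $z\in\R^I$ write $x=w+z$. Call $z$ \emph{bad} if, for all $i\in I$,
\begin{gather}
|x|\le R,\quad z_i^2\le L/M,\quad v_i\le K/M,\quad B(q)\le K/M,\quad\mu_i\ge1+d\sum_{j\in I}S_{ij}-\delta,\label{e:b1}\\
|\mu\circ z-h-\nabla_IH(x)|\le\delta^4,\label{e:b2}\\
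H(x)+h^Tz\ge a|z|^2+(1-a)\Big(\sum_{i\in I}v_i+|h|^2\Big)+4\eta .\label{e:b3}
\end{gather}

\begin{prop}\label{p:one}
The probability that $\|H\|\le C_0$ and a bad $z$ exists is at most $\exp(-cM\eta^2/K^2)$.
\end{prop}
\begin{proof}
\emph{Step 1: from one point to a volume.}
Let $\Phi(z)=\mu\circ z-h-\nabla_IH(x)$, with Jacobian $J(z)$. Put $\mathcal D(z)=\frac12\log\det(J(z)^2+\delta^2)$, and let $\phi_\nu$ be the density of $\mathcal N(0,\nu\,\mathrm{Id})$ on $\R^I$.

Let $\mathcal Z$ be the set defined by (\ref{e:b1}) with $R,L,K,\delta$ replaced by $R+2\delta^2,4L,CK,2\delta$. Let $\mathcal B(z)$ be the event that $\|H\|\le C_0$ and (\ref{e:b3}) holds with $3\eta$ in place of $4\eta$.

Suppose that $\|H\|\le C_0$ and $z_0$ is bad. Let $Z$ be a centered Gaussian vector with covariance $\nu(J(z_0)^2+\delta^2)^{-1}$. With probability at least $1/2$,
\[
|J(z_0)Z|^2+\delta^2|Z|^2\le4\delta^6\quad\text{and}\quad\|Z\|_\infty^2\le1/M .
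\]
For such $Z$ put $z=z_0+Z$. The bound on the fiber sums gives $v_i(w+z)\le2^dv_i(w+z_0)+C/M$, and similarly for $B(q)$. Since $|Z|\le2\delta^2$, it follows that $z\in\mathcal Z$ and that $\mathcal B(z)$ holds. Taylor's formula gives
\[
|\Phi(z)|^2\le|J(z_0)Z|^2+C\delta^7,\qquad\mathcal D(z_0)\le\mathcal D(z)+C\delta M .
\]
So the density of $Z$ at these points is at most $e^{C\delta M+\mathcal D(z)}\phi_\nu(\Phi(z))$. This density has integral at least $1/2$ over them. By Markov's inequality, the probability in the proposition is at most
\begin{equation}\label{e:int}
2e^{C\delta M}\int_{\mathcal Z}\E\big[1_{\mathcal B(z)}e^{\mathcal D(z)}\phi_\nu(\Phi(z))\big]\,dz .
\end{equation}

Fix $z\in\mathcal Z$. As $d\tau_2<1$, the map $r\mapsto1/(\mu-dSr)$ preserves $[0,1+C\delta]^I$ for a suitable $C$. Choose a fixed point $r$. Then $r_i\ge1/(2L)$, and Lemma \ref{l:det} applies.

On $\mathcal B(z)$ we have $e^{\mathcal D(z)}\le(3L)^M$. Also $\operatorname{vol}(\mathcal Z)\max\phi_\nu\le\delta^{-CM}$. Hence the failure of (\ref{e:det}) contributes at most $e^{-M}$ to (\ref{e:int}). Let $f(z)$ denote the expectation in (\ref{e:int}) restricted to the event (\ref{e:det}).

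\emph{Step 2: a pointwise bound.}
Put $\tilde v_i=v_i+\nu$. Let $\Sigma$ be the covariance of $Y=\nabla_IH(x)+\sqrt\nu\,g$, where $g$ is an independent standard Gaussian vector.

By (\ref{e:cov}), the matrix $(\Sigma_{ij}/\sqrt{\tilde v_i\tilde v_j})$ differs from the identity by at most $\delta^{-C}\sqrt{b_*M}$ in Frobenius norm. Its eigenvalues are at least $\delta^8$, because $\Sigma\succeq\nu\,\mathrm{Id}$. Therefore $\det\Sigma\ge e^{-\delta M}\prod\tilde v_i$.

Let $\beta=\beta_0M/K$, with a small $\beta_0>0$ to be chosen, and let $y\in\R^I$. Tilting by $\exp(y^TY+\beta H(x))$ only translates the law of $Y$, so its density remains at most $\det(2\pi\Sigma)^{-1/2}$. For any threshold $s$ this gives
\begin{equation}\label{e:tilt}
\E\big[\phi_\nu(\Phi(z))1_{H(x)\ge s}\big]\le
\frac{\exp\big(-y^T(\mu\circ z-h)-\beta s+\frac12\operatorname{Var}(y^TY+\beta H(x))\big)}{\det(2\pi\Sigma)^{1/2}} .
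\end{equation}
By (\ref{e:cov}), the variance equals
\[
\sum_i(\tilde v_iy_i^2+2\beta v_iy_iz_i)+d(y\circ z)^TS(y\circ z)+\beta^2B(q)/m .
\]

We choose $y$ in terms of a proxy for the local averages of $z_i^2$, $z_ih_i$ and $h_i^2$. Let $G=(G_i)_{i\in I}$ be an array of symmetric $2\times2$ matrices. It defines linear functionals $\langle\cdot\rangle_i$ on quadratic forms in $(z_i,h_i)$, which send $z_i^2,z_ih_i,h_i^2$ to the corresponding entries of $G_i$. Evaluation at the actual point corresponds to an array $G(z)$.

A \emph{proxy} is an array $\bar G$ of positive semidefinite matrices whose two diagonal entries are at most $4L/M$ and $K/M$, respectively. The proxies form a compact convex set containing $G(z)$. Given a proxy, write
\[
G_i^+=\bar G_i+\frac\epsilon M\,\mathrm{Id}=\begin{pmatrix}P_i&Q_i\\Q_i&T_i\end{pmatrix},
\]
where $\epsilon$ is a large fixed power of $\delta$. Suppressing the index $i$, and using the notation of Lemma \ref{l:scalar}, set
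\begin{gather*}
V=\tilde v+T,\qquad\theta=\frac P{r^2V},\qquad\chi=1-\frac{Q^2}{PT},\qquad\varphi=r(1+\zeta),\\
u=\frac{r^2p^2}P,\qquad y=\frac\varphi Pz-\frac1{\tilde v}\Big(h-\frac QPz\Big).
\end{gather*}
Let $\rho_{\bar G}$ be the product of the normal densities with means $Q_ih_i/T_i$ and variances $P_i\chi_i$. These parameters depend only on $\bar G$ and $h$.

Keeping all these coefficients fixed, and writing $\psi_i=\langle yz\rangle_i$, define
\begin{align*}
\mathcal T(G)={}&\sum_i\Big[\log\frac{P\chi}{r^2\tilde v}+\frac{\langle(z-Qh/T)^2\rangle}{P\chi}-2\mu\langle yz\rangle+2\langle yh\rangle+\tilde v\langle y^2\rangle\Big]\\
&+2\beta\sum_i\Big[\big\langle vyz+hz-az^2-(1-a)h^2\big\rangle-(1-a)v\Big]\\
&+d(\psi^TS\psi+r^TSr)+d\sum_iu_i\Big(v_i-\sum_{j\in I}S_{ij}\langle z^2\rangle_j\Big).
\end{align*}
The last sum is nonnegative at $G=G(z)$. So (\ref{e:det}) and (\ref{e:tilt}) give, for every proxy,
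\begin{equation}\label{e:point}
2\log\frac{f(z)}{\rho_{\bar G}(z)}\le\mathcal T(G(z))-6\beta\eta+C(\beta_0^2+\delta)M .
\end{equation}

\emph{Step 3: the value at the proxy.}
We claim that
\begin{equation}\label{e:proxy}
\mathcal T(\bar G)\le\mathcal T(G^+)+\delta M\le C(\beta_0^2+\delta)M .
\end{equation}
In passing from $\bar G$ to $G^+$, the two squares in the first line of $\mathcal T$ increase. We have $\varphi/P\le2/(rV)$ and $|Q|/P\le\sqrt{T/P}$, so each $\psi_i$ changes by at most $\delta^{-C}\sqrt\epsilon$. Also $\varphi_i$ and $u_i/M$ are at most $\delta^{-C}$. Here $C$ does not depend on $\epsilon$. So the remaining terms change by at most $\delta^{-C}\sqrt\epsilon M$, and the first inequality follows.

At $G^+$ we have
\[
\langle yz\rangle=\varphi,\qquad\langle yh\rangle=\frac{\varphi Q}P-\frac{T\chi}{\tilde v},\qquad\langle y^2\rangle=\frac{\varphi^2}P+\frac{T\chi}{\tilde v^2},
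\]
and the second term in the first line of $\mathcal T$ equals $1$. We use the elementary inequalities
\[
2Q\Big(\frac\varphi P+\beta\Big)\le1-\chi+PT\Big(\frac\varphi P+\beta\Big)^2,\qquad
\log\frac{\chi V}{\tilde v}+1-\frac{\chi V}{\tilde v}\le0,
\]
and then substitute $\mu=1/r+dSr$. This yields
\begin{align}
\mathcal T(G^+)\le{}&\sum_i\Big[\log\theta-1-2\zeta+\frac{(1+\zeta)^2}\theta\Big]+d(r\circ\zeta)^TS(r\circ\zeta)+d\,u^T(v-SP)\notag\\
&+\sum_i\Big[2\beta(v+T)\big(\varphi-a\theta r^2-(1-a)\big)+\beta^2PT\Big].\label{e:ideal}
\end{align}

Since $\hat\zeta\le\gamma$,
\[
\zeta_i\zeta_j\le p_ip_j+\gamma(p_i+p_j)+\tfrac12(\hat\zeta_i^2+\hat\zeta_j^2).
\]
For the last two terms we use $r_i(Sr)_i\le\tau_2$. For the first we use the Schur test with weights $P$, which gives $(r\circ p)^TS(r\circ p)\le u^TSP$. Also $u_iv_i\le p_i^2/\theta_i$. By Lemma \ref{l:scalar}, the first line of (\ref{e:ideal}) is therefore at most
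\begin{equation}\label{e:slack}
-d(\tau-\tau_2)\sum_i(\hat\zeta_i^2+2\gamma p_i).
\end{equation}

For the second line, $a\le1/2$ and $r\le1+C\delta$ give
\[
\varphi-a\theta r^2-(1-a)=(r-1)(1-a-ar)+r\zeta+ar^2(1-\theta)\le C\delta+C|\zeta| .
\]
Moreover $V\le CK/M$ and $P\le C(1+|\zeta|)V$. So the second line is at most
\[
C\beta_0\sum_i|\zeta_i|+C(\beta_0^2+\delta)M .
\]
For small $\beta_0$, the first term is absorbed by (\ref{e:slack}) at a cost of $C\beta_0^2M$. This proves (\ref{e:proxy}).

\emph{Step 4: few proxies suffice.}
We construct a list of at most $e^{\delta M}$ proxies such that, for every $z\in\mathcal Z$, one of them satisfies $\mathcal T(G(z))\le\mathcal T(\bar G)+2\delta M$. We use the boosting argument of \cite{ttv}.

Since $\mathcal T$ is quadratic,
\[
\mathcal T(G(z))-\mathcal T(\bar G)=\sum_i\operatorname{tr}\big(M(G_i(z)-\bar G_i)X_i\big)
\]
with symmetric matrices $X_i$. For a given $\bar G$, the matrix $X_i$ depends on $z$ only through the $i$th coordinates of the four vectors
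\[
Mv,\qquad Sr,\qquad S\big(\psi(G(z))+\psi(\bar G)\big),\qquad Su/M .
\]
(The second one determines $r_i$.) These vectors, the vectors to which $S$ is applied, the matrices $X_i$, and the Lipschitz constants of this dependence are all bounded by $\delta^{-C}$. By Lemma \ref{l:sample}, all the $X_i$ can be approximated within $\delta^3$ by an array $\hat X$ taken from a set of size $\exp(\delta^{-C}b_*M)$ that does not depend on $z$.

Start with $\bar G=0$. While $\mathcal T(G(z))-\mathcal T(\bar G)>2\delta M$, replace $\bar G$ by the Euclidean projection of $\bar G+\delta^{C'}\hat X/M$ onto the set of proxies. For large $C'$, each step lowers $M^2|G(z)-\bar G|^2$ by at least $\delta^{C'+1}M$. This quantity is initially at most $CL^2M$, so the process stops within $\delta^{-C}$ steps. By (\ref{e:stand}), it has at most $e^{\delta M}$ possible outcomes.

Finally, take $\beta_0=c\eta/K$. Since $\delta=o(\eta^2/K^2)$, (\ref{e:point}) and (\ref{e:proxy}) give
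\[
f(z)\le e^{-cM\eta^2/K^2}\sum_{\bar G}\rho_{\bar G}(z),
\]
where the sum runs over the list. Inserting this in (\ref{e:int}) proves the proposition.
\end{proof}

\subsection{Adding one scale}
Now $H$ may have either signs or Gaussian coefficients. Put
\[
\Delta=\frac{m-2}{2m}R^2(1-\tau_1).
\]
Fix the following data:
\begin{itemize}
\item a set $D\subseteq N$ with $|D|\le M$;
\item a vector $w$ vanishing on $D$, with $|w|\le1$;
\item numbers $0\le V_0\le\sum_{i\notin D}v_i(w)$ and $0\le\Delta'\le\Delta$.
\end{itemize}
Let $e(t)=\frac12t^2+\frac12V_0t^{2d}-c_0t^m$, where $c_0$ is determined by $e(R)=\Delta'$. For $t\ge0$ and $z\in\R^D$, put
\begin{gather*}
V_D=\sum_{i\in D}v_i(tw+z),\qquad\tilde H=H(tw+z)-H(tw),\\
\mathcal E(t,z)=e(t)+\tfrac12|z|^2+\tfrac12V_D-\tilde H .
\end{gather*}
Let $\Gamma$ be the infimum of $\mathcal E$ over the points with
\begin{equation}\label{e:feas}
t^2+|z|^2=R^2,\qquad v_i(tw+z)\le K/M,\quad z_i^2\le K^3/M\quad(i\in D).
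\end{equation}

\begin{prop}\label{p:step}
There is $C_2=C_2(m,\tau_1)$ such that $\PP(\Gamma<\Delta'-C_2\eta)\le C\exp(-c\eta^2M/K)$.
\end{prop}
\begin{proof}
We may assume that the set (\ref{e:feas}) is nonempty. On it,
\[
\operatorname{Var}\tilde H\le\sum_{i\in D}z_i^2v_i\le K/M .
\]
By concentration, it suffices to show that $\E\Gamma\ge\Delta'-C\eta$.

\emph{Step 1: reduction to Gaussian coefficients.}
Write $\tilde H=t^dh^Tz+H_2(tw+z)$. Here $h=\nabla_DH(w)$, and $H_2$ consists of the terms with at least two factors from $D$. Then $H_2$ is a random form independent of $h$. On $D$ it has the same matrix $S$ as $H$, and its vector $v$ is $v_i(tw+z)-t^{2d}v_i(w)$.

On (\ref{e:feas}), the coefficient of each $\xi_\alpha$ in $H_2$ is at most $C\sqrt{b_*}K^3/M$. Apply Lemma \ref{l:lind} to an $\eta$-net of (\ref{e:feas}), with $\beta=M\ell/\eta$. It shows that making $H_2$ Gaussian changes $\E\Gamma$ by $O(\eta)$. We do so.

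The $h_i$ are independent and subgaussian, with variances and variance proxies $v_i(w)\le b_*$. Hence, with probability at least $1-\eta^2$,
\begin{equation}\label{e:h}
|h|^2\le\sum_{i\in D}v_i(w)+\eta,\qquad h_i^2\le C\ell\,v_i(w)\quad(i\in D).
\end{equation}
The complementary event contributes $O(\eta)$ to $\E\Gamma$. Fix $h$ satisfying (\ref{e:h}). By Gaussian concentration, it is enough to prove that $\Gamma\ge\Delta'-C\eta$ with conditional probability at least $1/2$.

\emph{Step 2: a penalized minimizer.}
Assume $\|H_2\|\le C_0$. Minimize $\mathcal E+\eta\sqrt s$ over $(t,z,s)$ subject to
\[
t\ge0,\quad s\ge1,\quad t^2+|z|^2=R^2,\quad v_j(tw+z)\le sK/M\quad(j\in D).
\]
The minimum is at most $\Gamma+\eta$. Since $|\mathcal E|\le C$, a minimizer has $s\le C/\eta^2$.

All inequality constraints can be made strict by increasing $s$ and, if $t=0$, increasing $t$. So the Karush--Kuhn--Tucker conditions hold. Let $\lambda/2$ be the multiplier of the sphere constraint, and let $\pi_j/2\ge0$ be the multipliers of the constraints on $v_j$. Differentiating in $s$ and in $z$ gives
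\begin{gather}
\sum_j\pi_j\le M,\qquad\sum_j\pi_jv_j\le\eta\sqrt s,\label{e:pi}\\
\nabla_z\tilde H=\mu\circ z,\qquad\mu_i=1+\lambda+d\sum_{j\in D}S_{ij}(1+\pi_j).\label{e:kkt}
\end{gather}
The radial derivative of $\mathcal E$ is
\[
\mathcal N=te'(t)+|z|^2+dV_D-m\tilde H,
\]
and at the minimizer $\mathcal N+\lambda R^2+d\sum_j\pi_jv_j=0$.

Since $V_0t^{2d}+V_D\le R^{2d}=\tau_1R^2$, we also have
\[
\mathcal N=m\mathcal E-\tfrac{m-2}2\big(R^2-V_0t^{2d}-V_D\big)\le m(\mathcal E-\Delta).
\]
Suppose that the minimum is less than $\Delta'$; otherwise there is nothing to prove. Then $\mathcal N\le-m\eta\sqrt s$, and (\ref{e:pi}) gives $0\le\lambda\le C$.

\emph{Step 3: applying Proposition \ref{p:one}.}
We use that proposition for $H_2$, with $K^4$ in place of $K$. Thus $L=K^{20}$ and $\delta=1/L$. Let
\[
I=\{i\in D:z_i^2\le L/M,\ \mu_i\le L\}.
\]
By (\ref{e:pi}), $\sum_i\mu_i\le CM$. Hence $|D\setminus I|\le CM/L$.

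Round $t$ and the coordinates of $z_{D\setminus I}$ toward zero to multiples of $n^{-2}$, obtaining $\hat t$ and $\hat z$. Round $\lambda$ in the same way, and use Lemma \ref{l:sample} to approximate $\mu$ on $I$ within $C\delta^5$ by a vector $\hat\mu$. The data $(I,\hat t,\hat z,\hat\mu)$ range over a deterministic set of size at most $\exp(CM\ell/L)$.

Now $M\ell/L=o(M\eta^2/K^8)$. So, with probability $1-o(1)$, the event in Proposition \ref{p:one} occurs for none of these data that meet its hypotheses. Here we take $a\in\{1/2,1/m\}$, the fixed vector $\hat tw+\hat z$, the field $\hat t^dh_I$, and $\hat\mu$.

The data of the minimizer meet the hypotheses, by (\ref{e:h}) and the bound on $s$. The point $z_I$ satisfies (\ref{e:b1}) and (\ref{e:b2}), by (\ref{e:kkt}) and $\lambda\ge0$. Hence it violates (\ref{e:b3}). The omitted part of the linear term satisfies $t^d|h_{D\setminus I}|\le C(K^4/L)^{1/2}\le\eta$. Together with (\ref{e:h}), this gives
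\[
\tilde H\le a|z|^2+(1-a)V_D+C_3\eta\qquad\text{for }a=\tfrac12\text{ and }a=\tfrac1m ,
\]
with a constant $C_3$. Equivalently,
\begin{equation}\label{e:two}
\mathcal E\ge e(t)-C_3\eta,\qquad\mathcal N\ge te'(t)-mC_3\eta .
\end{equation}

Suppose that $\mathcal E<\Delta'-C_3\eta$. Then $\mathcal N<-mC_3\eta$, so $te'(t)<0$. The function
\[
e'(t)/t^{m-1}=t^{2-m}+dV_0t^{m-2}-mc_0
\]
decreases on $(0,R]$, because $d\tau_1<1$. So $e$ decreases on $[t,R]$, and $e(t)\ge e(R)=\Delta'$. This contradicts (\ref{e:two}). Therefore $\Gamma\ge\Delta'-C\eta$ with conditional probability at least $3/4-o(1)$.
\end{proof}

\subsection{Proof of the localization theorem}
\begin{proof}[Proof of Proposition \ref{p:form}]
Fix $\tau_1<\tau$ and an integer $k_0\ge2$. Put $\Lambda=\ell^{2m+6}$ and $K=\ell^{2m}\Lambda^{k_0-1}$. Let $C_1$ be as required by Proposition \ref{p:step} for this $K$, and let $k_1$ be the least integer with $\Lambda^{k_1}\ge\ell^{C_1}$. We take $b_*$ smaller than a sufficiently high power of $1/\ell$.

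\emph{Decomposition of a vector.}
Let $x$ be a maximizer of $H$ on the unit sphere, rounded toward zero to the lattice $n^{-1}\mathbb Z^n$. For $k\ge k_1$ with $\Lambda^k<n$, let $\hat y^{(k)}$ approximate $\Lambda^kv(x)$ as in Lemma \ref{l:sample}, with $T=\Lambda^k$ and $\omega=1/4$. Put
\[
U_k=\{i:\hat y^{(k)}_i\ge1\}\cup\{i:x_i^2\ge\Lambda^{k_0-k}\}.
\]
If $\Lambda^k\ge n$, put $U_k=N$. These sets increase with $k$, and $|U_k|\le3\Lambda^k$. Moreover,
\begin{equation}\label{e:out}
v_i(x)\le2\Lambda^{-k},\qquad x_i^2\le\Lambda^{k_0-k}\qquad(i\notin U_k).
\end{equation}

Consider the shells $U_k\setminus U_{k-1}$ with $k>k_1$. Choose a residue class modulo $k_0$ whose shells carry at most $1/k_0$ of $|x|^2$, and list its members as $k(1)<k(2)<\cdots$. After these shells are discarded, the remaining blocks are
\[
D_0=U_{k(1)-1},\qquad D_j=U_{k(j)+k_0-1}\setminus U_{k(j)}\quad(j\ge1).
\]
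They are empty for $j\ge\ell$. Discard also the blocks with $|x_{D_j}|<1/\ell$. Let $x^{(j)}$ be the restriction of $x$ to the retained blocks among $D_0,\dots,D_j$. If $x^{(j)}\ne0$, put
\[
w_j=\frac{x^{(j)}}{|x^{(j)}|},\qquad V^{(j)}=|x^{(j)}|^{-2d}\sum_l\sum_{i\in D_l}v_i(x^{(l)}),
\]
where $l$ runs over the retained indices in $\{1,\dots,j\}$. If $x^{(j)}=0$, put $w_j=0$ and $V^{(j)}=0$.

For a retained block $D_j$ with $j\ge1$ and $k=k(j)$, we apply Proposition \ref{p:step} with
\[
D=D_j,\quad M=3\Lambda^{k+k_0-1},\quad w=w_{j-1},\quad V_0=V^{(j-1)},\quad\Delta'=\Delta-(j-1)C_2\eta .
\]
The hypothesis on $V_0$ holds because $v$ is monotone in $q$. By (\ref{e:out}) and $|x^{(j)}|\ge1/\ell$, the point $Rw_j=tw_{j-1}+z$ satisfies (\ref{e:feas}). If $w_{j-1}=0$, we take $t=0$.

\emph{The union bound.}
For a fixed $k$, the data above take at most $\exp(C\ell\Lambda^{k-1})$ values as $x$ varies. Indeed, $w$ and $V_0$ are determined by the set $U_{k-1}$ and by the values and block labels on it. Each of $U_k$ and $U_{k+k_0-1}$ is determined by a vector from Lemma \ref{l:sample} and at most $\Lambda^{k-1}$ further indices.

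On the other hand, $\eta^2M/K=3\ell^2\Lambda^{k-1}$. So, with probability $1-o(1)$, the conclusion of Proposition \ref{p:step} holds for all $k$ and all possible data.

\emph{The induction.}
We claim that, with probability $1-o(1)$, whenever $w_j\ne0$,
\begin{equation}\label{e:ind}
\tfrac12R^2+\tfrac12V^{(j)}R^{2d}-H(Rw_j)\ge\Delta-jC_2\eta .
\end{equation}
The size of $D_0$ is at most a fixed power of $\ell$, and $\max|\xi_\alpha|\le C\sqrt\ell$ with probability $1-o(1)$. Since $b_*$ is small, $|H(w_0)|\le\eta$ on this event. (If a monomial occurs more than once, apply the subgaussian bound to its total coefficient.) This gives (\ref{e:ind}) for $j=0$.

Let $D_j$ be retained. If $w_{j-1}\ne0$, then (\ref{e:ind}) for $j-1$ says that $H(w_{j-1})\le c_0$. If $w_{j-1}=0$, then $t=0$. In both cases the left side of (\ref{e:ind}) is at least
\[
\mathcal E(t,z)\ge\Gamma\ge\Delta'-C_2\eta .
\]
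A discarded block changes nothing, so the claim follows.

For the last $j$ we have $V^{(j)}\le1$ and $j\eta\le1/\ell$. So (\ref{e:ind}) gives
\[
H(w_j)\le\frac{R^2(1+\tau_1)/2-\Delta}{R^m}+o(1)=\frac{1+d\tau_1}{m\sqrt{\tau_1}}+o(1).
\]
The maximizer is within $2/\sqrt{k_0}$ of $x^{(j)}$. The same argument applies to $-H$. Hence, with probability $1-o(1)$,
\[
\|H\|\le\frac{1+d\tau_1}{m\sqrt{\tau_1}}+o(1)+\frac{C_m}{\sqrt{k_0}}\|H\| .
\]
All estimates are uniform in the profile. Take $k_0$ large and $\tau_1$ close to $\tau$. Since $\|H\|$ is convex and $\sqrt{b_*}$-Lipschitz in $\xi$, the bound passes to its expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $F'=F+a_*\ell^C$ and $H(x)=\A_\xi x^m/(F'\sqrt{m\cdot m!})$. If the tuple $e$ has $n_e$ distinct rearrangements, then $H$ has the profile
\begin{equation}\label{e:prof}
b_e=\frac{n_ea_e^2}{m!\,F'^2}.
\end{equation}
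In particular $b_*\le\ell^{-2C}$. Proposition \ref{p:form} gives the bound on the expectation for large $n$, and bounded $n$ is covered by enlarging $C$. The function $\varrho(\A_\xi)$ is convex and $\sqrt{m!}\,a_*$-Lipschitz in $\xi$. So the second assertion follows by concentration, after enlarging $C$ again.
\end{proof}

\subsection{Comparison with the deterministic sets}
Let $\|\A\|_2$ denote the Frobenius norm. The next theorem measures the gain over Theorems \ref{t:wg} and \ref{t:zhao}, and over any other bound that holds for all signs.

\begin{thm}\label{t:comp}
Let $\A\ne0$ be symmetric. The radius of $\mathcal K(\A)$ is at least $F^2/a_*$. Any disc about the origin that contains $\sigma(\A_\xi)$ for every choice of signs has radius at least $\|\A\|_2^2/(a_*n^{m/2})$.
\end{thm}
\begin{proof}
A fiber of Euclidean norm $F$ has absolute sum at least $F^2/a_*$, and by symmetry it lies in a row. For the second assertion, choose the signs so that $\A_\xi=|\A|$, and evaluate the form at the constant unit vector.
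\end{proof}

\begin{example}\rm
Let $T$ be a set of $t$ residues modulo $n$. Put $a_{ijk}=1$ if $i+j+k\in T$, and $a_{ijk}=0$ otherwise. Then $F=\sqrt t$.

Theorem \ref{t:wg} gives the radius $nt$, and the bound of Theorem \ref{t:zhao} is at least $(n-2)t$. By Theorem \ref{t:comp}, no bound valid for all signs is below $t\sqrt n$. If $t\ge(\log n)^C$ for a suitable absolute constant $C$, then Theorem \ref{t:main} gives the radius $4.06\sqrt t$ for all but a fraction $1/n$ of the signings.
\end{example}

\begin{remark}\rm
Some logarithmic term is necessary in Theorem \ref{t:main}. Take a direct sum of $n/t$ all-ones tensors of dimension $t$, with $t^m$ a small multiple of $\log n$. With high probability, one block receives only positive signs. Then $\varrho(\A_\xi)\ge t^{m/2}$, while $F=\sqrt t$.
\end{remark}

\section{The $Z$-spectral radius of dense tensors with nearly equal fiber norms}
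The $Z$-spectral radius of a symmetric tensor determines the error of its best rank-one approximation. As an application of Theorem \ref{t:main}, we find it asymptotically for a large class of patterns. This also shows that $\kappa_m$ cannot be lowered. Note that $\|\A\|_2^2\le n^{m-1}F^2$, with equality exactly when all fibers have the same norm.

\begin{thm}\label{t:sharp}
Fix $m\ge3$, and let $\A\in\R^{[m,n]}$, $n\to\infty$, be nonzero symmetric tensors with
\[
a_*=O(F/\sqrt n),\qquad\|\A\|_2^2=(1-o(1))n^{m-1}F^2 .
\]
Then $\varrho(\A_\xi)/F\to\kappa_m$ in probability.
\end{thm}
\begin{proof}
Define $H$ and $b$ as in (\ref{e:prof}), with $F'=F$. Then $b_*=O(1/n)$. The tuples with a repeated index are negligible, so $\sum_eb_e=(1-o(1))n^{m-1}$. By Theorem \ref{t:main} and concentration, it suffices to prove that
\[
\liminf\E\max_{|x|\le1}H(x)\ge E_m/\sqrt m .
\]
We work along a subsequence that realizes this lower limit.

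We use the following case of a theorem of Bates and Sohn \cite[Theorem 1.3]{bs}. Split $N$ into a fixed number $k$ of parts $N_s$ with $|N_s|/n\to1/k$. Let $Y$ be a fixed symmetric nonnegative array on $\{1,\dots,k\}^m$, all of whose fibers have average $1$. Let $H'$ be the Gaussian form with covariance $B'(x\circ x')/m$, where the array of $B'$ equals $Y/n$ on each block. Then
\[
\liminf\E\max\big\{H'(x):|x_{N_s}|^2=|N_s|/n\text{ for all }s\big\}\ge E_m/\sqrt m .
\]

Fix $T\ge1$ and $\omega>0$. Apply the weak regularity lemma \cite{fk} to the bounded array $nb$. It gives an equitable partition into boundedly many parts such that averaging $b$ over the blocks changes $B(u)$ by at most $\omega n^{m-1}\|u\|_\infty^m$.

Pass to a subsequence on which the number of parts is constant and the block averages of $nb$ converge to an array $Y$. The fiber averages of $Y$ are at most $1$, and its total average is $1$. So all fiber averages equal $1$, and the cited theorem applies.

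The law of $H'$ is invariant under rotations within each part. So its maximizer on the product of spheres can be taken to be uniformly distributed there, and then $\E x_i^4\le3/n^2$. Set to zero the coordinates with $|x_i|>T/\sqrt n$. This changes the expected value of $H'$ by $O(1/T)$, with a constant independent of $k$ by Theorem \ref{t:boe}.

Let $\mathcal X$ be a $1/T$-net of $\{x:|x|\le1,\ \|x\|_\infty\le T/\sqrt n\}$ with $\log|\mathcal X|\le n\log(3T)$. We obtain
\[
\E\max_{\mathcal X}H'\ge E_m/\sqrt m-C_m/T-o(1).
\]

On $\mathcal X$, the covariances of $H$ and $H'$ differ by at most $2\omega T^{2m}/n$ for large $n$. Two centered Gaussian processes on $\mathcal X$ whose covariances differ by at most $\gamma$ have expected maxima within $2\sqrt{\gamma\log|\mathcal X|}$ of each other \cite{cha}. For signs, we first make $H$ Gaussian by Lemma \ref{l:lind}, with $u=O(n^{-2})$, $s^2=O(1/n)$ and $\beta=n^{1.1}$. This costs $o(1)$. Letting $n\to\infty$, then $\omega\to0$, and then $T\to\infty$ completes the proof.
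\end{proof}

\begin{example}\rm
In Example 1, suppose that $t\ge cn$ for a fixed $c>0$. Then $\varrho(\A_\xi)/\sqrt t\to\kappa_3$ in probability, whatever the sets $T$ are.
\end{example}

\begin{remark}\rm
The constant $\kappa_m$ is optimal for sparse tensors as well. Apply Theorem \ref{t:sharp} to the all-ones tensor of dimension $t\to\infty$, and pad it with zeros to any dimension $n\ge t$. Then $F/a_*=\sqrt t$ and $\varrho(\A_\xi)/F\to\kappa_m$.
\end{remark}

\section{Conclusion}
For every order $m\ge3$, we have found the smallest constant $\kappa_m$ such that the disc of radius $(\kappa_m+\varepsilon)F$ contains, with high probability, all $Z$-eigenvalues of a symmetric tensor with random signs or Gaussian weights. The moduli are arbitrary, subject only to $F/a_*\ge(\log n)^{C(m,\varepsilon)}$. The radius is asymptotically attained by all patterns with entries $O(F/\sqrt n)$ and nearly equal fiber norms.

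We have not determined the best power of $\log n$. We have also not shown that every sparse pattern with equal fiber norms attains the radius.

\end{document}
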